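# Sparsity Without a Gap: The Oracle Complexity of Sparse Group Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Mehta and Guzmán introduced $(\lambda,\beta)$-sparsity for group distributionally robust optimization (GDRO) and used it to reduce the cost of sampling many groups. Their improvements disappear as the gap $\lambda$ tends to zero. We ask whether sparsity also removes the cost of the nonsmoothness of the worst-case risk, and whether it does so with no gap at all. Suppose that the risks are convex and $H$-smooth, and that at most $\beta$ groups tie for the worst risk at any point of a ball twice as large as the hypothesis ball, whose radius is $D$. We show that $\tilde O(\beta+\beta\sqrt{HD^2/\epsilon})$ calls to a worst-group oracle give an $\epsilon$-optimal hypothesis. The bound does not depend on the gap, the number of groups or the dimension, even logarithmically. We prove a nearly matching lower bound for randomized algorithms. When sparsity holds only on the hypothesis set, the shape of that set matters. On a ball the leading term is unchanged, and for affine risks on a polytope the cost is polynomial in $\beta$ and logarithmic in the other parameters. Yet on some hypothesis sets, affine risks with $\beta=2$ are as hard as arbitrary Lipschitz convex functions.

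## 1 Introduction

In GDRO, a learner minimizes the largest of $K$ convex risks, $\mathcal L(\theta)=\max_i R_i(\theta)$, over a convex set $\Theta\subset\mathbb R^n$. Taking a maximum creates two difficulties. The learner has to find the groups that matter, and the objective is nonsmooth even when every risk is smooth.

Nguyen, Mehta and Guzmán [1] addressed the first difficulty. They call an instance $(\lambda,\beta)$-sparse if, at every hypothesis, a set of at most $\beta$ groups leads all the others by $\lambda$. For $G$-Lipschitz losses on a set of radius $D$, this condition improves the leading term of the sample complexity from $(G^2D^2+K)/\epsilon^2$ to $(G^2D^2+\beta)/\epsilon^2$. The remaining terms are polynomial in $1/\lambda$.

We study the second difficulty. To isolate it, we give the learner a *worst-group oracle*, which returns the risk and the gradient of a worst group at any queried hypothesis. For empirical distributions, one call computes the group risks and a single group gradient. For very large families of groups, the oracle models an auditor.

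Without structure, one needs $\Theta(G^2D^2/\epsilon^2)$ calls in high dimension, even for affine risks [2]. In the classical hard instance, however, about $G^2D^2/\epsilon^2$ groups tie at one point. Sparsity with any positive $\lambda$ forbids more than $\beta$ ties. It does not bound the number of groups that are worst somewhere, or the dimension spanned by their gradients. This leads to our question:

> *If few groups ever tie for the worst risk, can the worst-case risk be minimized almost as fast as a smooth function?*

### 1.1 Contributions and Techniques

The answer is yes when sparsity extends beyond the hypothesis set. The price is then a factor $\beta$, and this price is necessary. On a general hypothesis set, with no such extension, the answer is no. Table 1 lists the results. The notation $\tilde O$ never hides a dependence on $K$ or $n$.

**Table 1.** Number of worst-group oracle calls. Here $\kappa=HD^2/\epsilon$, and $B_r$ is the centered Euclidean ball of radius $r$.

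| Hypothesis set | Sparse on | Bound | Result |
|---|---|---|---|
| any $\Theta\subseteq B_D$ | $B_{2D}$ | $\tilde O(\beta+\beta\sqrt\kappa)$ | Theorem 3.5 |
| $B_D$ | $B_{2D}$ | $\Omega(\beta\sqrt\kappa/\ln\kappa)$ | Theorem 3.7 |
| $B_D$ | $\Theta$ | $\tilde O(\beta\sqrt\kappa+\beta(GD/\epsilon)^{1/3})$ | Corollary 4.1 |
| any $\Theta\subseteq B_D$ | $\Theta$, gap $\lambda$ | $\tilde O(\beta+\beta\sqrt\kappa+\beta(GD/\lambda)^{2/3})$ | Corollary 4.1 |
| $V$ vertices, affine risks | $\Theta$, gap $\lambda$ | $O(\beta^3\ln(2\beta)\ln V\ln\frac{3}{\lambda\epsilon})$ | Theorem 4.2 |
| a flow polytope, affine risks | $\Theta$, $\beta=2$ | $\Omega(G^2D^2/\epsilon^2)$ | Theorem 4.3 |

The main new step is a structural lemma: if many approximate subgradients at one point are far from every low-dimensional subspace, then many groups tie at some nearby point. That point need not be queried or be close to the optimum. The argument therefore uses the fact that the condition of [1] holds at *every* hypothesis.

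The low-dimensional subspace is unknown and changes as the learner moves. A center-of-gravity method with Gaussian weights takes advantage of it without computing it.

For the first lower bound, we hide many groups in each link of a smooth chain. A group can be worst only if its link carries a sizable share of the remaining value of the chain. A telescoping sum then shows that few groups tie.

### 1.2 Related Works

The closest results concern objectives with unknown smooth pieces. For $k$ pieces and quadratic growth with modulus $\mu$, Zhang and Sra [3] obtain $O(k^2(H/\mu)\ln(1/\epsilon))$ calls. Lin and Zhang [4] improve this to $O(k\sqrt{H/\mu}\ln(1/\epsilon))$; see also [5]. These bounds count all pieces, or the pieces met along the trajectory. Up to logarithms, Corollary 3.6 replaces that count by the number of pieces that meet at a single point, which can be exponentially smaller. Methods that use the active structure at the optimum [3, 6, 7] have fast rates only after reaching an instance-dependent neighborhood of it.

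With all $K$ gradients in each iteration, the smooth rate is classical [8]. Carmon et al. [9] count queries to individual groups, so their bounds grow with $K$. The exponent $2/3$ in our bounds also appears in their ball-oracle acceleration. Methods for low-rank objectives [10, 11] exploit a single subspace that contains the gradients, which sparse instances need not have.

Several of our tools are borrowed. Null-step line searches come from bundle methods [12]. Means of log-concave measures were used for learning halfspaces in [13]. Touching a function by a test function is standard in elliptic equations [14]. Our first lower bound builds on the chain in [8] and the random rotations in [15]. Theorem 4.2 uses Clarkson's reweighting [16].

## 2 Problem Setup

Let $\Theta\subseteq\mathcal X\subset\mathbb R^n$ be compact convex sets with $\Theta\subseteq B_D$. The learner knows $\Theta$. There are finitely many groups.

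**Assumption 2.1.** Every $R_i$ is differentiable near $\mathcal X$. On $\mathcal X$ it is convex, and its gradient is $H$-Lipschitz and has norm at most $G$.

Smoothness cannot be dropped, since a single nonsmooth group is already a sparse instance.

Let $\theta^*$ minimize $\mathcal L$ over $\Theta$, and write $\mathrm{err}(\theta)=\mathcal L(\theta)-\mathcal L(\theta^*)$. The goal is to find $\theta\in\Theta$ with $\mathrm{err}(\theta)\le\epsilon$, where $0<\epsilon\le GD$.

Group $i$ is *worst* at $\theta$ if $R_i(\theta)=\mathcal L(\theta)$. On a query $\theta\in\Theta$, the oracle returns $R_i(\theta)$ and $\nabla R_i(\theta)$ for one worst group. Our upper bounds allow any tie-breaking, and our lower bounds hold even if all worst groups are returned. We count oracle calls only.

Any finite family of risks arises from point-mass distributions. We impose the range $[0,1]$ only where we use it.

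### 2.1 Sparsity Without a Gap

Following [1], a nonempty set $S$ of groups is *$\lambda$-dominant* at $\theta$ if $R_i(\theta)\ge R_j(\theta)+\lambda$ for all $i\in S$ and $j\notin S$. An instance is *$(\lambda,\beta)$-sparse* on $\mathcal X$ if each $\theta\in\mathcal X$ has such a set with $|S|\le\beta$.

**Definition 2.2.** For an integer $\beta\ge1$, an instance is *$\beta$-sparse* on $\mathcal X$ if at most $\beta$ groups are worst at each point of $\mathcal X$.

This is equivalent to $(\lambda,\beta)$-sparsity for some $\lambda>0$. In one direction, a dominant set contains all worst groups. In the other, suppose $\beta<K$. The difference between the largest and the $(\beta+1)$-th largest risk is continuous and positive, so it is at least some $c>0$ on $\mathcal X$. One of the first $\beta$ consecutive differences is then at least $c/\beta$.

For example, take unit vectors $u_i$ with pairwise inner products at most $1/2$. The risks $R_0=0$ and $R_i(\theta)=\langle u_i,\theta\rangle-0.9$ are $2$-sparse on $B_1$. There can be exponentially many of them in $n$, and each is the unique worst group somewhere.

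**Definition 2.3.** The set $\Theta$ has *room* $\rho>0$ in $\mathcal X$ if each $x\in\Theta$ has a linear subspace $E$ of codimension at most one with $x+(E\cap B_\rho)\subseteq\mathcal X$.

In particular, $\Theta$ has room $\rho$ in $\Theta+B_\rho$ and room $D$ in $B_{2D}$.

## 3 A Gaussian Cutting-Plane Approach

In this section, Assumption 2.1 holds, the instance is $\beta$-sparse on $\mathcal X$, and $\Theta$ has room $\rho$ in $\mathcal X$. Proofs are in Appendix A.

The algorithm halves an upper bound on the error in stages. A stage keeps an *anchor* $x$ and a polyhedron $P$. Each round searches from $x$ towards a center of $P$, and either improves the anchor or cuts $P$. The two subroutines are defined in Section 3.2.

> **Algorithm 1: Stage$(x,\Delta,\beta,N)$**
>
> Set $\iota=\max\{3,\ln(27GD/\Delta)\}$, $m=\lceil40\beta\iota\rceil$ and $M=\lceil20000\,m\iota N\rceil$.
>
> Set $\eta=\Delta/N$, $s^2=5D^2/M$ and $P=\mathbb R^n$.
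>
> Repeat $M+2N$ times, stopping early if $\Theta\cap\operatorname{int}P=\emptyset$:
>
> 1. Let $z=\mathrm{Center}(P)$ and run $\mathrm{Search}(x,z,\eta)$.
> 2. If it returns a point $x'$, set $x\leftarrow x'$.
> 3. If it returns a vector $g$, set $P\leftarrow P\cap\{y:\langle g,y-z\rangle\le0\}$.
>
> Return $x$.

### 3.1 Few Ties Force Thin Subdifferentials

For $x\in\Theta$ and $\eta>0$, define
$$\partial_\eta\mathcal L(x)=\{g\in B_G:\ \mathcal L(y)\ge\mathcal L(x)+\langle g,y-x\rangle-\eta\ \text{ for all }y\in\mathcal X\}.$$
For an $H$-smooth function on $\mathbb R^n$, such vectors lie within $\sqrt{2H\eta}$ of the gradient. The next lemma is the counterpart for a sparse maximum.

**Lemma 3.1.** For any $g_1,\dots,g_m\in\partial_\eta\mathcal L(x)$, there is a linear subspace $U$ of dimension at most $\beta+1$ such that at least $m/2$ indices $j$ satisfy
$$\operatorname{dist}(g_j,U)^2\le36\,m\eta\left(H+\frac{4\eta}{\rho^2}\right).$$

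### 3.2 Computing the Cuts and the Centers

**Lemma 3.2.** For $x,z\in\Theta$, there is a procedure $\mathrm{Search}(x,z,\eta)$ that makes $O(\ln(2+GD/\eta))$ calls and returns one of the following:

- a point $x'\in[x,z]$ with $\mathcal L(x')\le\mathcal L(x)-\eta/2$;
- a vector $g\in\partial_\eta\mathcal L(x)$ with $\langle g,z-x\rangle\ge-\eta/2$.

Let $\gamma$ be the Gaussian measure $\mathcal N(0,s^2I)$. For a polyhedron $P$ whose interior meets $\Theta$, define
$$A_P(\nu)=\ln\int_Pe^{\langle\nu,y\rangle}\,d\gamma(y),\qquad
\Psi(P)=\max_{\nu\in\mathbb R^n}\Big\{\min_{\theta\in\Theta}\langle\nu,\theta\rangle-A_P(\nu)\Big\}.$$
Let $\mathrm{Center}(P)=\nabla A_P(\nu)$ for a maximizer $\nu$. This is the mean of a Gaussian restricted to $P$ and tilted so that its mean is feasible.

**Lemma 3.3.** The maximum is attained, and $z=\mathrm{Center}(P)$ lies in $\Theta$. Moreover:

1. If $g\ne0$ and the interior of $P'=P\cap\{y:\langle g,y-z\rangle\le0\}$ meets $\Theta$, then $\Psi(P')\ge\Psi(P)+0.45$.
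2. If $C=-C$ and $\theta^*+C\subseteq P$, then $\Psi(P)\le D^2/(2s^2)-\ln\gamma(C)$.

### 3.3 Oracle Complexity

A stage has $O(N)$ anchors. By Lemma 3.1, each contributes about $\beta$ exceptional directions, and each such direction costs logarithmically many cuts. When $\rho$ is large, the remaining components of the cuts have squared norm about $\beta H\Delta/N$. They cost about $\beta HD^2/(N\Delta)$ cuts. The two costs balance at $N=\sqrt{HD^2/\Delta}$.

**Lemma 3.4.** Let $N$ be an integer with $N\ge\max\{3,\sqrt{HD^2/\Delta},(D/\rho)^{2/3}\}$. If $\mathrm{err}(x)\le2\Delta$, then Algorithm 1 returns a point with error at most $\Delta$.

**Theorem 3.5.** Let $N=\lceil3+\sqrt{HD^2/\epsilon}+(D/\rho)^{2/3}\rceil$. A deterministic algorithm finds an $\epsilon$-optimal hypothesis with
$$O\!\left(\beta N\ln^4\frac{NGD}{\epsilon}\right)$$
oracle calls.

For affine risks that are sparse on $B_{2D}$, the bound is $O(\beta\ln^4(2GD/\epsilon))$. In this case $\beta$ plays the role that the dimension plays in classical cutting-plane methods.

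**Corollary 3.6.**

1. There is an algorithm that is not given $\beta$, $H$ or $\rho$, and whose best point is $\epsilon$-optimal after $\tilde O(\beta N)$ calls.
2. Suppose that $\mathrm{err}(\theta)\ge\frac\mu2\operatorname{dist}(\theta,\arg\min_\Theta\mathcal L)^2$ on $\Theta$ for a known $\mu>0$. Then $\tilde O\big(\beta(1+\sqrt{H/\mu}+(D/\rho)^{2/3})\big)$ calls suffice.

One might hope for an additive bound $\beta+\sqrt{HD^2/\epsilon}$. One might also hope that randomization reduces the factor $\beta$ to $\sqrt\beta$, as it does for finite sums [15]. Neither is possible.

**Theorem 3.7.** Suppose that $N=\lfloor\sqrt{HD^2/(72\epsilon)}\rfloor\ge2$ and $r=\lfloor\beta/(600\ln(8N))\rfloor\ge1$. For all sufficiently large $n$, there is a distribution over instances with the following properties.

- Every instance has $\Theta=B_D$, is $\beta$-sparse on $\mathcal X=B_{2D}$, and satisfies Assumption 2.1 with $G=O(\beta HD)$.
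- Every randomized algorithm that makes at most $r(N-1)$ calls has error above $\epsilon$ with probability at least $0.9$.

When $r=0$, we have $\beta=O(\ln N)$, and the classical $\Omega(N)$ bound for one smooth function already has order $\beta N/\ln N$.

## 4 Sparsity on the Hypothesis Set Only

We now assume sparsity on $\Theta$ alone, as in [1]. Proofs are in Appendix B.

### 4.1 Upper Bounds

Room can be obtained from the curvature of $\Theta$ or from the gap.

**Corollary 4.1.**

1. Suppose that $\Theta=B_D$, and that Assumption 2.1 and $\beta$-sparsity hold on $\Theta$. Then $\tilde O\big(\beta\sqrt{HD^2/\epsilon}+\beta(GD/\epsilon)^{1/3}\big)$ calls suffice.
2. Suppose that the instance is $(\lambda,\beta)$-sparse on $\Theta$, and that Assumption 2.1 holds on $\Theta+B_{\lambda/(3G)}$. Then $\tilde O\big(\beta(1+\sqrt{HD^2/\epsilon}+(GD/\lambda)^{2/3})\big)$ calls suffice.

For affine risks on a polytope, the dependence on the gap can be made logarithmic. This covers randomized predictors over a class of $V$ hypotheses, for which multiplicative weights uses $O(\ln V/\epsilon^2)$ calls.

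**Theorem 4.2.** Let $\Theta$ be the convex hull of $V\ge2$ points. Suppose that the risks are affine, take values in $[0,1]$ on $\Theta$, and are $(\lambda,\beta)$-sparse on $\Theta$, with $\lambda,\epsilon\in(0,1]$. A randomized algorithm always returns an $\epsilon$-optimal hypothesis, and its expected number of calls is
$$O\!\left(\beta^3\ln(2\beta)\,\ln V\,\ln\frac{3}{\lambda\epsilon}\right).$$

### 4.2 A Hypothesis Set on Which Sparsity Does Not Help

Each upper bound above uses room, curvature or a gap. Some such assumption is necessary.

**Theorem 4.3.** For every $N\ge3$, there are a polytope $\Theta\subseteq B_{\sqrt N}$ and a distribution over instances with the following properties.

- There are $N$ affine, $\frac12$-Lipschitz risks with values in $[0,1]$ on $\Theta$.
- Every instance is $(\lambda,2)$-sparse on $\Theta$, with $\lambda=(8N)^{-N}/4$.
- Every randomized algorithm that makes at most $N-1$ calls has error above $\epsilon=1/5$ with probability at least $0.9$.

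Here $N=\Theta(G^2D^2/\epsilon^2)$, so the subgradient method is optimal on this family.

## 5 Conclusion and Future Work

We determined, up to logarithms, the worst-group oracle complexity of smooth GDRO when at most $\beta$ groups tie anywhere in an enlarged hypothesis ball. We also showed that sparsity on a general hypothesis set, with no lower bound on the gap, gives no improvement.

Three questions remain open. For affine risks on a general $\Theta$, we do not know whether the polynomial dependence on $1/\lambda$ in Corollary 4.1 can be made polylogarithmic; Theorem 4.3 shows that it cannot be removed. Algorithm 1 uses exact means of log-concave measures, and we have not analyzed its running time. Finally, our oracle is exact, so the results do not change the statistical lower bound of [1]. It would be useful to obtain few oracle calls and few samples with a single algorithm.

## References

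[1] Q. Nguyen, N. A. Mehta, C. Guzmán. Beyond minimax rates in group distributionally robust optimization via a novel notion of sparsity. arXiv:2410.00690.

[2] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[3] Z. Zhang, S. Sra. Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. arXiv:2507.19465.

[4] Z. Lin, Z. Zhang. Accelerated prox-level methods for unknown piecewise-smooth optimization I: Convex optimization. arXiv:2601.14680.

[5] Z. Lin, Z. Zhang. Proximal bundle methods: Global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480.

[6] X. Y. Han, A. S. Lewis. Survey descent: A multipoint generalization of gradient descent for nonsmooth optimization. *SIAM J. Optim.*, 2023.

[7] D. Davis, L. Jiang. A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. *Found. Comput. Math.*

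[8] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[9] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. COLT, 2021.

[10] R. Cosson, A. Jadbabaie, A. Makur, A. Reisizadeh, D. Shah. Gradient descent for low-rank functions. arXiv:2206.08257.

[11] E. Gladin. Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448.

[12] J.-B. Hiriart-Urruty, C. Lemaréchal. *Convex Analysis and Minimization Algorithms II*. Springer, 1993.

[13] R. Gilad-Bachrach, A. Navot, N. Tishby. Bayes and Tukey meet at the center point. COLT, 2004.

[14] L. Caffarelli, X. Cabré. *Fully Nonlinear Elliptic Equations*. AMS, 1995.

[15] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[16] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.

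[17] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

[18] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 1967.

[19] S. Bubeck. Convex optimization: Algorithms and complexity. arXiv:1405.4980.

[20] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

## Appendix A: Proofs for Section 3

We use two published inequalities.

- **Grünbaum's inequality for log-concave densities** [17]. A closed halfspace containing the mean has probability at least $1/e$.
- **Šidák's inequality** [18]. For centered jointly Gaussian variables $Z_j$, we have $\Pr(|Z_j|\le t_j\text{ for all }j)\ge\prod_j\Pr(|Z_j|\le t_j)$.

### A.1 Proof of Lemma 3.1

Let $E$ be the subspace of Definition 2.3 at $x$, and let $g_0$ be the gradient of a worst group at $x$. Put $E_0=E\cap g_0^\perp$. For $v\in E_0\cap B_\rho$, write
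$$F(v)=\mathcal L(x+v)-\mathcal L(x),\qquad u_j(v)=\langle g_j,v\rangle.$$
We have $F(v)\ge\langle g_0,v\rangle=0$, and $F(v)\ge u_j(v)-\eta$ for each $j$. Hence
$$F(v)\ge\frac1m\sum_{j=1}^m(u_j(v))_+-\eta.$$

**The test function.** Define the convex function
$$\chi(u)=\frac u2+\begin{cases}u^2/(72\eta),&|u|\le9\eta,\\ |u|/4-9\eta/8,&|u|>9\eta.\end{cases}$$
It satisfies $u_+-\chi(u)\ge|u|/4$. Therefore
$$\Phi(v):=F(v)+\frac{2\eta}{\rho^2}\|v\|^2-\frac1m\sum_j\chi(u_j(v))\ \ge\ \frac{2\eta}{\rho^2}\|v\|^2+\frac1{4m}\sum_j|u_j(v)|-\eta.$$
Let $v_*$ minimize $\Phi$ on $E_0\cap B_\rho$. Since $\Phi(v_*)\le\Phi(0)=0$, we get $\|v_*\|<\rho$ and $\sum_j|u_j(v_*)|\le4m\eta$. The set $J=\{j:|u_j(v_*)|\le8\eta\}$ thus has at least $m/2$ elements.

**Using sparsity.** Let $y=x+v_*\in\mathcal X$, and let $I$ be the set of worst groups at $y$. Let $W$ consist of the $w\in E_0$ for which $\langle\nabla R_i(y),w\rangle$ is the same for all $i\in I$. Since $|I|\le\beta$, the codimension of $W$ is at most $2+(\beta-1)$.

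Fix a unit vector $w\in W$. For small $t$, continuity shows that all worst groups at $y\pm tw$ belong to $I$. These groups have the same value at $y$ and the same derivative along $w$. Smoothness then gives
$$\mathcal L(y+tw)+\mathcal L(y-tw)-2\mathcal L(y)\le Ht^2.$$
The function $\chi$ is convex everywhere, and it is quadratic near $u_j(v_*)$ for $j\in J$. So for small $t$,
$$0\le\Phi(v_*+tw)+\Phi(v_*-tw)-2\Phi(v_*)\le t^2\Big(H+\frac{4\eta}{\rho^2}-\frac1{36m\eta}\sum_{j\in J}\langle g_j,w\rangle^2\Big).$$
Thus $\langle g_j,w\rangle^2\le36m\eta(H+4\eta/\rho^2)$ for every $j\in J$ and every unit $w\in W$. Take $U=W^\perp$. ∎

### A.2 Proof of Lemma 3.2

Write $x_t=x+t(z-x)$ and $\varphi(t)=\mathcal L(x_t)-\mathcal L(x)$. A query at $x_t$ returns a gradient $g_t$. Its slope $h_t=\langle g_t,z-x\rangle$ satisfies $|h_t|\le2GD$.

If any queried $t$ has $\varphi(t)\le-\eta/2$, return $x_t$. Assume from now on that this does not happen.

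Query $t=0$ and $t=1$. If $h_0\ge-\eta/2$, return $g_0$. Otherwise, convexity gives $h_1\ge\varphi(1)>-\eta/2$. Bisection then finds queried points $a<b$ with
$$h_a<-\eta/2\le h_b,\qquad b-a\le\eta/(4GD).$$
For $t\in\{a,b\}$, the affine function $\ell_t(y)=\varphi(t)+\langle g_t,y-x_t\rangle$ lies below $\mathcal L-\mathcal L(x)$ on $\mathcal X$. We have $\ell_a(x_a)>-\eta/2$ and $\ell_b(x_a)=\varphi(b)-(b-a)h_b>-\eta$.

Let $\ell$ be the convex combination of $\ell_a$ and $\ell_b$ whose gradient $g$ satisfies $\langle g,z-x\rangle=-\eta/2$. Then $\ell(x)\ge\ell(x_a)>-\eta$, so $g\in\partial_\eta\mathcal L(x)$. Return $g$. ∎

### A.3 Proof of Lemma 3.3

Take $\theta_0\in\Theta\cap\operatorname{int}P$. Since $P$ contains a ball around $\theta_0$, the quantity $A_P(\nu)-\langle\nu,\theta_0\rangle$ tends to infinity with $\|\nu\|$. The maximum is therefore attained.

At a maximizer $\nu$, the point $z=\nabla A_P(\nu)$ is a supergradient of $\nu\mapsto\min_{\theta\in\Theta}\langle\nu,\theta\rangle$. All such supergradients lie in $\Theta$.

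For part 1, note that $z$ is the mean of the log-concave distribution $\pi\propto e^{\langle\nu,y\rangle}\mathbf 1_P\,\gamma$. Grünbaum's inequality gives $\pi(P')\le1-1/e$. Hence
$$A_{P'}(\nu)=A_P(\nu)+\ln\pi(P')\le A_P(\nu)-0.45.$$
Using this $\nu$ in the definition of $\Psi(P')$ proves the claim.

For part 2, every $\nu$ satisfies
$$e^{A_P(\nu)}\ge e^{\langle\nu,\theta^*\rangle-\|\theta^*\|^2/(2s^2)}\int_Ce^{\langle\nu-\theta^*/s^2,\,v\rangle}\,d\gamma(v)\ge e^{\langle\nu,\theta^*\rangle-D^2/(2s^2)}\,\gamma(C).$$
The last step uses $C=-C$ and $\cosh\ge1$. The claim follows because $\theta^*\in\Theta$. ∎

### A.4 Proof of Lemma 3.4

Suppose that the returned point has error above $\Delta$. Then so does every anchor. Each move lowers $\mathcal L$ by at least $\Delta/(2N)$, so there are fewer than $2N$ moves and at most $2N$ anchors.

By Lemma 3.2, every cut satisfies
$$\langle g,z-\theta^*\rangle=\langle g,z-x\rangle+\langle g,x-\theta^*\rangle>-\frac\eta2+\Delta-\eta\ge\frac\Delta2.$$
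Thus $g\ne0$, and $\theta^*$ stays in the interior of $P$. The stage does not stop early, and it makes at least $M$ cuts.

Let $g_1,\dots,g_M$ be the first $M$ cuts. The polyhedron they define contains $\theta^*+C$, where
$$C=\{v:|\langle g_j,v\rangle|\le\Delta/2\text{ for all }j\le M\}.$$
Since $\Psi(\mathbb R^n)\ge0$ and $D^2/(2s^2)=0.1M$, Lemma 3.3 gives
$$-\ln\gamma(C)\ge0.35M.\tag{1}$$

**A subspace close to all cuts.** Treat each anchor separately. While it has at least $m$ unprocessed cuts, apply Lemma 3.1 to $m$ of them. Record the resulting subspace, and mark as processed the cuts that satisfy the lemma's bound. When fewer than $m$ cuts remain, record their span.

Let $U$ be the sum of all recorded subspaces, and let $d=\dim U$. Lemma 3.1 was applied at most $2M/m$ times, so
$$d\le\frac{4\beta M}{m}+2Nm\le\frac{0.2M}{\iota}.$$
Every $g_j$ lies within distance $\sigma$ of $U$, where
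$$\sigma^2=36m\eta\Big(H+\frac{4\eta}{\rho^2}\Big)=\frac{36m\Delta^2}{D^2}\Big(\frac{HD^2}{N\Delta}+\frac{4D^2}{N^2\rho^2}\Big)\le\frac{180\,mN\Delta^2}{D^2}.$$
Since $M\ge60000\,mN$, we obtain $s\sigma\le\Delta/8$.

**The measure of $C$.** Draw $v\sim\gamma$, and let $\Pi$ be the orthogonal projection onto $U$. Consider the events
$$\mathcal E_1=\{\|\Pi v\|\le\Delta/(4G)\},\qquad
\mathcal E_2=\{|\langle g_j-\Pi g_j,v\rangle|\le\Delta/4\text{ for all }j\le M\}.$$
They are independent, and together they imply $v\in C$. Let $Z$ be a standard normal variable. By Šidák's inequality,
$$\Pr(\mathcal E_2)\ge\Pr(|Z|\le2)^M\ge e^{-0.05M}.$$

The event $\mathcal E_1$ holds if each of the $d$ coordinates of $\Pi v$ in an orthonormal basis of $U$ is at most $\Delta/(4G\sqrt d)$ in absolute value. We have $\Pr(|Z|\le t)\ge\frac13\min\{1,t\}$ and $s\sqrt d\le\sqrt5D$. So each coordinate meets this bound with probability at least $\frac13\min\{1,\Delta/(9GD)\}\ge e^{-\iota}$. Hence $\Pr(\mathcal E_1)\ge e^{-d\iota}\ge e^{-0.2M}$.

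It follows that $-\ln\gamma(C)\le0.25M$, which contradicts (1). ∎

### A.5 Proofs of Theorem 3.5 and Corollary 3.6

**Theorem 3.5.** Start from any point of $\Theta$. Its error is at most $2GD$. Run Algorithm 1 with $\Delta=2^j\epsilon$ for $j=\lceil\log_2(GD/\epsilon)\rceil,\dots,0$. By Lemma 3.4, the last point is $\epsilon$-optimal.

Put $\Lambda=\ln(NGD/\epsilon)$. There are $O(\Lambda)$ stages, each has $O(\beta N\Lambda^2)$ rounds, and each round makes $O(\Lambda)$ calls. ∎

**Corollary 3.6, part 1.** The algorithm uses $\beta$, $H$ and $\rho$ only through the pair $(\beta,N)$. Its bound on the number of calls holds for any input pair, and it is correct whenever both entries are large enough.

For $j=2,3,\dots$, run it with each pair $(2^i,2^{j-i})$, $0\le i\le j-2$, and keep the best point found. As soon as $2^j\ge4\beta N$, one of the pairs is large enough. The total cost up to then is $\tilde O(\beta N)$.

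**Part 2.** If $\mathrm{err}(x)\le2\Delta$, some minimizer lies within distance $D'=\min\{2D,2\sqrt{\Delta/\mu}\}$ of $x$. Run the stage on $\Theta\cap(x+B_{D'})$, with the origin moved to $x$ and with $D'$ in place of $D$. This set still has room $\rho$, and $HD'^2/\Delta\le4H/\mu$. Lemma 3.4 therefore applies with $N=O(1+\sqrt{H/\mu}+(D/\rho)^{2/3})$. ∎

### A.6 Proof of Theorem 3.7

By rescaling arguments and values, it suffices to treat $H=9$, $D=\sqrt N$ and $\epsilon=1/(8N)$.

**Construction.** Put $k=16r$, $a=1/(8N)$ and $\tau=a^4$. Let $(u_{t,j})_{t\in[N],\,j\in[k]}$ be a uniformly random orthonormal system in $\mathbb R^n$. Define
$$y_{t,j}=\sqrt k\,\langle u_{t,j},\theta\rangle,\qquad p_t=\frac1k\sum_jy_{t,j},\qquad p_0=1,$$
$$w_{t,j}=(|y_{t,j}-p_{t-1}|-3a)_+,\qquad c_t=a^2(|p_{t-1}|-a)_+^2,\qquad\phi_t=c_t+\frac1k\sum_jw_{t,j}^2.$$
Write $\Sigma_t=\sum_{s<t}\phi_s$ and $T_t=\sum_{s\ge t}\phi_s$. Let $b$ range over the integer multiples of $a^2/2$ with $|b|\le4\sqrt{kN}$, and put $q_b(x)=2bx-6a|b|-b^2$. The risks are
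$$R_0=\sum_{t=1}^N\phi_t,\qquad
R_{t,j,b}=\Sigma_t+3c_t+3q_b(y_{t,j}-p_{t-1})-\tau\Big(1+\frac j{4k}\Big).$$
We call $t$ the *block* of the group $(t,j,b)$.

On $\mathcal X$ we have $|y_{t,j}-p_{t-1}|\le3\sqrt{kN}$. Rounding the optimal real $b$ to the grid gives
$$w_{t,j}^2-\tau/16\le\max_bq_b(y_{t,j}-p_{t-1})\le w_{t,j}^2.$$
Consequently
$$R_{t,j,b}\le\Sigma_t+3(c_t+w_{t,j}^2)-\tau,\qquad\max_{j,b}R_{t,j,b}\ge\Sigma_t+3\phi_t-\tfrac32\tau.\tag{2}$$

**Regularity.** All risks are convex and continuously differentiable. For a direction $v$, let $v_t=(\langle u_{t,j},v\rangle)_{j\in[k]}$ and $v_0=0$. The second derivative of $\phi_t$ along $v$ is at most $4\|v_t\|^2+(4+2a^2)\|v_{t-1}\|^2$. That of $3c_t$ is at most $6a^2\|v\|^2$, and $q_b$ is affine. Every risk is therefore $9$-smooth.

At the origin, $R_0\le2$, and both $R_0$ and $\Sigma_t+3c_t$ have gradients of norm at most $2$. Hence $R_0\le24N$ on $\mathcal X$. The affine terms have gradients of norm $O(k\sqrt N)$, so $G=O(\beta HD)$.

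**Few groups tie.** Fix $\theta\in\mathcal X$. If $(t,j,b)$ is worst, then $R_{t,j,b}\ge R_0$, and (2) gives
$$3(c_t+w_{t,j}^2)\ge T_t+\tau.$$
The left side averages to $3\phi_t$ over $j$. By Markov's inequality and $1-x\le\ln(1/x)$, the number of such $j$ is at most
$$\frac{3k\phi_t}{T_t+\tau}\le3k\ln\frac{T_t+\tau}{T_{t+1}+\tau}.$$
For each $(t,j)$, at most two values of $b$ tie, since $q_b$ is strictly concave in $b$. Summing over $t$, the number of worst groups is at most
$$1+6k\ln(1+24N/\tau)\le1+36k\ln(8N)\le600\,r\ln(8N)\le\beta.$$

**The last block is needed.** The point $k^{-1/2}\sum_{t,j}u_{t,j}$ lies in $\Theta$, and all $w_{t,j}$ vanish there. By (2), its worst-case risk is at most $(N+3)a^2\le1/(16N)$.

If $|p_N|\le a$, then Jensen's inequality and Cauchy–Schwarz give
$$\mathcal L\ge R_0\ge\sum_t(|p_t-p_{t-1}|-3a)_+^2\ge\frac{(1-a-3aN)^2}{N}\ge\frac1{4N}.$$
Such a point has error at least $3/(16N)>\epsilon$.

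**Each call makes little progress.** Order the pairs $(t,j)$ lexicographically. Fix $\xi\in(0,a/2]$ with $48\sqrt{kN}\,\xi<\tau/(4k)$. Call $\theta$ *$(t,i)$-blind* if $|y_{s,j}|\le\xi$ for all $(s,j)\ge(t,i)$.

The *$(t,i)$-truncated instance* keeps the groups $(s,j,b)$ with $(s,j)\le(t,i)$ and replaces $R_0$ by
$$\tilde R_0=\Sigma_t+c_t+\frac1k\sum_{j<i}w_{t,j}^2\le R_0.$$
It depends only on the vectors $u_{s,j}$ with $(s,j)\le(t,i)$.

*Claim.* Let $t<N$ and $i\le r$. At a $(t,i)$-blind point, the true and the truncated instances have the same worst groups, with the same values and gradients.

*Proof.* For $j>i$, the choice of $\xi$ gives $R_{t,j,b}<R_{t,i,b}$, so these groups are not worst.

At least $15k/16$ indices $j$ satisfy $w_{t,j}\ge|p_{t-1}|-4a$. Hence $|p_{t-1}|\le4a+2\sqrt{\phi_t}$. By Cauchy–Schwarz,
$$|p_t|\le\xi+\frac1k\sum_{j<i}\big(w_{t,j}+3a+|p_{t-1}|\big)\le\frac{15}{16}a+\frac38\sqrt{\phi_t}.\tag{3}$$
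It follows that, for every $j$,
$$c_{t+1}+w_{t+1,j}^2\le2(|p_t|-a)_+^2\le\phi_t/3.$$
Also, $\phi_s$ vanishes near $\theta$ for all $s\ge t+2$.

Suppose first that $\phi_t>\tau$. Then $R_0\le\Sigma_t+\frac43\phi_t$. By (2), every group in a block after $t$ has risk at most $\Sigma_t+2\phi_t-\tau$. Both bounds are strictly below $\Sigma_t+3\phi_t-\frac32\tau$, and some group in block $t$ has at least this risk. So neither $R_0$, nor $\tilde R_0$, nor any deleted group attains the maximum.

Suppose instead that $\phi_t\le\tau$. Then $c_t\le a^4$ gives $|p_{t-1}|\le2a$, and (3) gives $|p_t|<a$. So $w_{t,j}$ for $j\ge i$, and $\phi_{t+1}$, vanish near $\theta$. Thus $R_0=\tilde R_0$ near $\theta$. By (2), every group in a block after $t$ has risk at most $R_0-\tau$. This proves the claim.

**Conclusion.** Fix the internal randomness of the algorithm. We may assume that it makes exactly $r(N-1)$ calls, and we treat its output as one more query. Label the queries by the pairs of $[N]\times[r]$ in order, so that the output has label $(N,1)$.

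Consider the simulated run in which the query labeled $(t,i)$ is answered by the $(t,i)$-truncated instance. That query depends only on the vectors preceding $u_{t,i}$. Conditionally on them, each remaining vector is uniform on the unit sphere of a subspace of dimension at least $n-kN$. So $\mathbb E\,y_{s,j}^2\le kN/(n-kN)$ for all $(s,j)\ge(t,i)$.

For large $n$, Chebyshev's inequality and a union bound show that, with probability at least $0.9$, every query is blind for its label. On this event, the claim and induction show that the true run equals the simulated run. The output then has $|p_N|\le\xi\le a$, so its error exceeds $\epsilon$. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Corollary 4.1

For part 1, let $\delta=\epsilon/(2GD)$ and $\Theta'=(1-\delta)B_D$. The minimum of $\mathcal L$ over $\Theta'$ is at most $\mathcal L(\theta^*)+\epsilon/2$. Taking $E=x^\perp$ shows that $\Theta'$ has room $\sqrt\delta D$ in $B_D$, because $(1-\delta)^2+\delta\le1$. Apply Theorem 3.5 to $\Theta'$ with accuracy $\epsilon/2$.

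For part 2, let $\rho=\lambda/(3G)$. Moving a distance $\rho$ changes the difference of two risks by at most $2\lambda/3$. A $\lambda$-dominant set at $\theta$ therefore contains every worst group on $\theta+B_\rho$. So the instance is $\beta$-sparse on $\Theta+B_\rho$, and Theorem 3.5 applies. ∎

### B.2 Proof of Theorem 4.2

We use two further standard results.

- **Center of gravity** [19, Theorem 2.1]. For a convex function with values in $[0,1]$ on a convex body of dimension at most $r$, the best of the first $O(r\ln(2/\xi))$ queries of this method is $\xi$-optimal.
- **The net theorem** [20]. For a class of VC dimension $d$ and $\alpha\le1/2$, a sample of size $O((d\ln(1/\alpha)+\ln(1/\delta))/\alpha)$ meets every set of mass above $\alpha$ with probability at least $1-\delta$.

Call the $V$ given points *vertices*. For a distribution $q$ on groups, write $R_q=\sum_iq_iR_i$.

**Minimizers have small support.** For a nonempty set $A$ of vertices, consider the linear program
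$$\min v\quad\text{subject to}\quad p\ge0,\quad\sum_{h\in A}p_h=1,\quad R_i\Big(\sum_{h\in A}p_hh\Big)\le v\ \text{ for all }i.$$
An optimal basic solution has $|A|+1$ linearly independent tight constraints. At most $\beta$ of them come from groups and one is the equality, so at most $\beta$ weights are nonzero. Thus some minimizer of $\mathcal L$ over $\operatorname{conv}A$ is a combination of at most $\beta$ vertices. In particular, we may take $\theta^*\in\operatorname{conv}B^*$ for a set $B^*$ of at most $\beta$ vertices.

**The algorithm.** Give each vertex weight one. Let $\xi=\lambda\epsilon/3$ and $r=\lceil C\beta^2\ln(2\beta)\rceil$, where $C$ is a large constant. Each round proceeds as follows.

1. Draw a sample $A$ of $r$ vertices independently from the normalized weights $\pi$.
2. Find $\theta\in\operatorname{conv}A$ and $q$ with $R_q(h)\ge\mathcal L(\theta)-\xi$ for all $h\in A$.
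3. Let $Z$ be the set of vertices $h$ with $R_q(h)<\mathcal L(\theta)-\epsilon$. If $\pi(Z)\le1/(3\beta)$, double the weights in $Z$ and call the round *successful*.

Stop after $J=\lceil3\beta\ln V\rceil$ successful rounds, and return the best $\theta$ found.

For step 2, run the center-of-gravity method on the simplex of weights on $A$, and let $\theta$ be its best query. Each call reveals an entire affine risk. The same run is also a valid run for $\hat{\mathcal L}$, the maximum of the revealed risks. After $O(r\ln(2/\xi))$ calls we therefore have $\min_{\operatorname{conv}A}\hat{\mathcal L}\ge\mathcal L(\theta)-\xi$. The minimax theorem then gives a suitable $q$ on the revealed groups. Step 3 needs no calls.

**A round succeeds with probability at least $1/2$.** For each nonempty set $B$ of at most $\beta$ vertices, fix a minimizer $\theta_B$ of $\mathcal L$ over $\operatorname{conv}B$. Fix also a $\lambda$-dominant set $S_B$ at $\theta_B$ with $|S_B|\le\beta$. Let $\mathcal C_B$ be the class of sets $\{h:R_{q'}(h)<c\}$, where $c\in\mathbb R$ and $q'$ is supported on $S_B$. Its VC dimension is at most $\beta+1$.

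Choose $\beta$ of the $r$ sample positions, and condition on the set $B$ of vertices in them. By the net theorem, the other $r-\beta$ draws meet every set of $\mathcal C_B$ of mass above $1/(3\beta)$, except with probability $r^{-\beta}/2$. By a union bound, with probability at least $1/2$ this holds for all choices of positions.

On this event, choose positions for which $\theta_B$ minimizes $\mathcal L$ over $\operatorname{conv}A$. Then
$$R_q(\theta_B)\ge\mathcal L(\theta)-\xi\ge\mathcal L(\theta_B)-\xi,$$
so $q$ puts mass at most $\xi/\lambda=\epsilon/3$ outside $S_B$. Moving this mass into $S_B$ gives $q'$ with $|R_q-R_{q'}|\le\epsilon/3$ on $\Theta$. The set $\{h:R_{q'}(h)<\mathcal L(\theta)-2\epsilon/3\}$ belongs to $\mathcal C_B$, contains $Z$ and misses $A$. Hence $\pi(Z)\le1/(3\beta)$.

The expected number of rounds is thus at most $2J$, which gives the stated number of calls.

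**Correctness.** Suppose that no $\theta$ found is $\epsilon$-optimal. In every round, $R_q(\theta^*)\le\mathcal L(\theta^*)<\mathcal L(\theta)-\epsilon$, so $Z$ meets $B^*$. After $J$ successful rounds, some vertex of $B^*$ has weight at least $2^{J/\beta}$, while the total weight is at most $Ve^{J/(3\beta)}$. Since $\ln2>2/3$, this forces $J<3\beta\ln V$, a contradiction. ∎

### B.3 Proof of Theorem 4.3

**Construction.** For $t\in[N]$, put $\delta_t=(8N)^{t-N-1}$ and $c_t=\frac12-\frac t{4N}$. Take a complete tree of depth $N$ in which each internal node has $10N/\delta_1$ children. Use one coordinate for each node other than the root. Let $\Theta$ be the convex hull of the indicator vectors of the root-to-leaf paths, so that $\Theta\subseteq B_{\sqrt N}$.

Draw a uniformly random path $\omega_1,\dots,\omega_N$, and write $P_t=\theta_{\omega_t}$. On $\Theta$ we have $1\ge P_1\ge\dots\ge P_N\ge0$. Define
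$$R_t(\theta)=1-c_tP_t-\sum_{s<t}\delta_s.$$
These risks are affine and $\frac12$-Lipschitz. They lie in $[0,1]$ because $\sum_{s<N}\delta_s\le1/64$. For $t<N$, the increment $d_t=R_{t+1}-R_t$ satisfies
$$\frac{P_t}{4N}-\delta_t\le d_t\le\frac{P_t}2-\delta_t.\tag{4}$$

**Sparsity.** If $d_{t+1}>-\delta_{t+1}/2$, then (4) gives $P_t\ge P_{t+1}>\delta_{t+1}=8N\delta_t$. Applying (4) again gives $d_t>\delta_t$.

Let $t^*$ be the largest $t$ with $d_t>-\delta_t/2$, or $0$ if there is none. Then $d_t>\delta_1$ for $t<t^*$, and $d_t\le-\delta_1/2$ for $t>t^*$. Every group other than $t^*$ and $t^*+1$ is therefore at least $\delta_1/2$ below the maximum. One of the first two gaps in the sorted list of risks is then at least $\delta_1/4=\lambda$.

**Hardness.** If $P_t\le\delta_1$, then (4) gives $d_s<0$ for all $s\ge t$. In that case all worst groups have index at most $t$.

Fix the internal randomness of the algorithm, and treat its output as query $N$. Consider the simulated run in which query $t$ is answered using only $R_1,\dots,R_t$. Query $t$ then depends only on $\omega_1,\dots,\omega_{t-1}$, while $\omega_t$ is a uniformly random child of the preceding node. So at this query, $\mathbb E\,P_t\le\delta_1/(10N)$.

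By Markov's inequality and a union bound, with probability at least $0.9$ query $t$ has $P_t\le\delta_1$ for every $t$. On this event the true run equals the simulated run, and the output satisfies
$$\mathcal L\ge R_N\ge1-\delta_1-\frac1{64}\ge\frac{31}{32}.$$
The indicator vector of the hidden path has $\mathcal L\le3/4$. The error is therefore at least $7/32>1/5$. ∎
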